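# Chaos in eco-evolutionary repeated games: Effect of a finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal *et al.* coupled the adaptive dynamics of reactive strategies to a renewable resource, treating each game as infinitely repeated. We ask what this idealization hides. With an infinite horizon, or with at most two rounds, the dynamics has zero topological entropy. We prove that every horizon of finite mean that can reach a third round gives positive entropy for suitable parameters. For discounted games with symmetric feedback, this holds for every continuation probability $0<w<1$, every fixed probability $y\ne1/2$ of opening with cooperation, and every replete game in which defection strictly dominates. The resource must be sufficiently fast, and the depleted payoffs must lie in a thin open set next to an explicit point. Bursts of resource blooms then alternate with barren spells whose lengths encode an arbitrary symbol sequence. Rewards and punishments realize this in the donation game, even when the opening move evolves. We do not prove that the chaotic set is attracting.

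**Real partnerships end, but models of reciprocity usually let them last forever. This changes the payoffs only slightly, so it seems harmless. It also makes the opening move irrelevant and confines evolution to fixed curves in strategy space. We show that any chance of termination, however small, allows suitable incentives to remove this confinement. Two evolving traits and one logistic resource are then enough for chaos.**

## I. Introduction

A shared resource can be ruined by its users [2], and its decline changes their incentives in turn. Weitz *et al.* [3] showed that this feedback can make the tragedy of the commons oscillate. Limit cycles have since been established in related models [4].

Mandal *et al.* [1] brought direct reciprocity into this setting through the adaptive dynamics of reactive strategies [5,6]. They found continua of fixed points and reported oscillations controlled by reward and punishment. Their games have infinitely many rounds, a choice they justify by the rapid convergence of payoffs. Close payoffs, however, guarantee close trajectories only over bounded times. Can the mere fact that games end create a new kind of long-term behaviour?

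Chaos has been observed numerically in nearby models: selection among finitely many repeated-game strategies [7,8], high-dimensional adaptive dynamics [9], and discrete-time resource feedback [10]. We know of no proof of chaos in the adaptive dynamics of direct reciprocity. We give one in dimension three, the smallest possible for a smooth flow, and determine exactly which horizons of finite mean allow it.

The mechanism is grazing. A fast resource acts as a wall that an oscillating population barely touches. The resulting square-root singularity goes back to Nordmark [11], and horseshoes near grazing are known for impact oscillators [12]. Simpson [13] treats Hopf bifurcations at a switching surface with sliding, which lead to piecewise-linear maps. Our smooth system leads instead to an area-preserving square-root map. We construct a horseshoe for every positive value of its parameter, using stretching of paths [14,15] in the spirit of the anti-integrable limit [16].

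Section II sets up the model and Sec. III gives the general results. Section IV applies them to institutional incentives, and Sec. V concludes. The two longer proofs are in the appendices.

## II. The Model

A reactive player opens with cooperation with probability $y$. Afterwards she cooperates with probability $p$ if her opponent has just cooperated, and with probability $q$ otherwise. Put $r=p-q$. As in [1], the evolving traits are $p$ and $q$. The opening probability $y\in[0,1]$ is a parameter until Sec. IV.

The payoffs $R,S,T,P$ are affine in the resource level $n$. Write
$$\alpha=R-P,\qquad \beta=P-S,\qquad \gamma=T-R,\qquad \delta=\beta-\gamma .$$
Subscripts $0$ and $1$ on these quantities denote their values in the depleted state $n=0$ and the replete state $n=1$.

A game has rounds $m=0,\dots,N-1$. The *horizon* $N\ge1$ is independent of play and has finite mean. Set
$$w_m=\frac{\Pr(N>m)}{\mathbb E N},\qquad W_k=\sum_{m\ge k}w_m .$$
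The *discounted game* with continuation probability $w\in(0,1)$ has $w_m=(1-w)w^m$.

Let $C'_m$ and $C_m$ be the probabilities that a mutant $(p',q')$ and a resident $(p,q)$ cooperate in round $m$. Then $C_0=C'_0=y$, $C'_{m+1}=q'+r'C_m$ and $C_{m+1}=q+rC'_m$. The two actions in a round descend from different opening moves and are independent. The mutant's payoff per round is therefore
$$P+\sum_{m\ge0}w_m\big[\delta C'_mC_m-\beta C'_m+(\alpha+\gamma)C_m\big].$$

A change in $C'_m$ passes back and forth between the players, gaining a factor $r$ in each round. At $(p',q')=(p,q)$, its marginal effect on the payoff is
$$g_m=\sum_{k\ \rm even}w_{m+k}r^k(\delta C_{m+k}-\beta)+\sum_{k\ \rm odd}w_{m+k}r^k(\delta C_{m+k}+\alpha+\gamma),\tag{1}$$
where $k\ge0$. The eco-evolutionary dynamics on the open unit cube is
$$\dot p=\sum_{m\ge1}C_{m-1}g_m,\qquad \dot q=\sum_{m\ge1}(1-C_{m-1})g_m,\qquad \dot n=\epsilon n(1-n)\Big(p+q-\frac{2}{1+\theta}\Big).\tag{2}$$
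The series are analytic for $|r|<1$. The resource equation is the reciprocity–generosity feedback of [1], with a constant absorbed into $\epsilon>0$. The parameter $\theta>0$ compares restoration with degradation, and the main case in [1] is $\theta=1$.

By the *infinite horizon* we mean the trait equations of [1]. We call a system *chaotic* if it has a compact invariant set of positive topological entropy in the open cube.

## III. Stability Analysis and Chaos

### A. First integral and internal fixed points

**Proposition 1.** *With the infinite horizon, or with $N\le2$, the system is not chaotic for any parameter values.*

*Proof.* With the infinite horizon, $(\dot p,\dot q)$ is parallel to $(q,1-p)$. Hence $(1-p)^2+q^2$ is conserved, as it is without a resource [5,6]. If $N\le2$, then $(\dot p,\dot q)=g_1(y,1-y)$, so $(1-y)p-yq$ is conserved.

In both cases the level sets are diffeomorphic to the plane, where every recurrent orbit is a fixed point or a cycle. Every ergodic probability measure thus has zero entropy, and the variational principle finishes the proof. ∎

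In the discounted game, the failure of this conservation law can be computed exactly. Put $\bar C=\sum w_mC_m$ and $\mathcal V=\sum w_m(C_m-\bar C)^2$, and define
$$\mathcal R=[wq+(1-w)y]^2+[w(1-p)+(1-w)(1-y)]^2 .$$
As $w\to1$, this tends to the squared distance from tit-for-tat, $(p,q)=(1,0)$.

**Proposition 2.** *In the discounted game,*
$$\dot{\mathcal R}=-\frac{2w^2(1-wr)}{1-wr^2}\,\delta(n)\,r\,\mathcal V.\tag{3}$$
*If $\theta=1$ and $y\neq1/2$, every internal fixed point has $r=0$ or $\delta(n)=0$.*

*Proof.* Let $C=q/(1-r)$. Since $C_{m+k}-C=r^{k+1}(C_{m-1}-C)$, Eq. (1) gives, for $m\ge1$,
$$g_m=w\,w_{m-1}\Big[\bar g+\frac{\delta r}{1-wr^2}(C_{m-1}-\bar C)\Big],$$
with $\bar g$ independent of $m$. Therefore
$$(1-\bar C)\dot p-\bar C\dot q=\frac{w\delta r\mathcal V}{1-wr^2}.$$
The two brackets in $\mathcal R$ equal $(1-wr)\bar C$ and $(1-wr)(1-\bar C)$, which yields (3). At an internal fixed point with $\theta=1$ we have $C=1/2\ne y$, so $\mathcal V>0$. ∎

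The equation $\delta(n)=0$ is the Hopf condition of [1]. Thus, for $\theta=1$ and $y\ne1/2$, any discounting removes all fixed points of the internal continuum found there, except possibly those satisfying this condition and those with $p=q$.

### B. Weak focus in the depleted state

Define
$$s=\frac{1-\theta}{1+\theta},\qquad \eta=2y-1,\qquad \mu=w_2\eta+W_3s,\qquad \nu=w_1(1+\eta^2)+W_2(1+s^2).$$
Call the pair $(y,\theta)$ *admissible* if $\mu\neq0$ and
$$\Gamma\equiv w_1W_2(\eta-s)^2+(w_1W_3-w_2W_2)(\eta-s)\frac{\nu}{\mu}>0.\tag{4}$$
Three families will be used.

- **(a)** In the discounted game, $w_1W_3=w_2W_2$. Every pair is admissible unless $\eta=s$ or $\eta=-ws/(1-w)$. For $\theta=1$, only $y=1/2$ is excluded.
- **(b)** Let $\Pr(N\ge3)>0$ and $\theta\ne1$. At $\eta=s$ we have $\mu=W_2s\ne0$. Moving $\eta$ slightly to a suitable side of $s$ makes the second term of (4) nonnegative and the first positive. So an interval of values of $y$ is admissible.
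- **(c)** For exactly $N\ge3$ rounds, $y=0$ and $\theta=2$, we get $\mu=-1/3$ and $\Gamma=4(N^2-7N+1)/(9N^3)$. This pair is admissible for $N\ge7$.

Fix an admissible pair, a value $\alpha_0>0$, and a replete game with $\beta_1,\gamma_1>0$. Since $w_1\ge w_2>0$, we have $\nu+2s\mu>0$. Put
$$\delta_*=-\frac{2\alpha_0\mu}{\nu+2s\mu},\qquad \beta_*=\frac{\delta_*}{1+\theta},\qquad \gamma_*=-\frac{\theta\delta_*}{1+\theta}.\tag{5}$$

Use the coordinates $z=(v,r)^{\mathsf T}$ with $v=p+q-1$. Then (2) reads
$$\dot z=(1-n)X_0(z)+nX_1(z),\qquad \dot n=\epsilon n(1-n)(v-s),$$
where $X_i=\sum_{m\ge1}g_m(1,2C_{m-1}-1)^{\mathsf T}$ is evaluated with the payoffs at $n=i$.

For $(\beta_0,\gamma_0)$ near $(\beta_*,\gamma_*)$, let $s_0=(\beta_0+\gamma_0)/\delta_0$ and $z_0=(s_0,0)^{\mathsf T}$. At $z_0$ we have $C_m=\beta_0/\delta_0$ for all $m\geq1$, so $X_0(z_0)=0$. Write $\mathbf u=(1,\eta)^{\mathsf T}$ and $\mathbf v=(1,s_0)^{\mathsf T}$. Expanding (1), using $2C_{m+1}-1=v+r(2C_m-1)$, gives
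$$\mathsf J\equiv DX_0(z_0)=\frac{\delta_0}{2}\big(w_1\mathbf u\mathbf u^{\mathsf T}+W_2\mathbf v\mathbf v^{\mathsf T}\big)+(\alpha_0+\delta_0s_0)(w_2\mathbf u+W_3\mathbf v)\,(0,1),$$
$$X_1(z_0)=-\tfrac12\big[\beta_1(1-s_0)+\gamma_1(1+s_0)\big](w_1\mathbf u+W_2\mathbf v).\tag{6}$$
Hence $X_1(z_0)$ has negative first component and is parallel to the first column of $\mathsf J$.

At $s_0=s$ the trace of $\mathsf J$ is $\frac12\delta_0(\nu+2s\mu)+\alpha_0\mu$. It has a simple zero at $\delta_0=\delta_*$. There $\alpha_0+\delta_*s=-\delta_*\nu/(2\mu)$, and so $\det\mathsf J=\delta_*^2\Gamma/4>0$. Near this point define
$$\omega=\sqrt{\det\mathsf J},\qquad \sigma=-\frac{\operatorname{tr}\mathsf J}{2\omega},\qquad \kappa=-\frac{\omega}{\mathsf J_{11}}.$$
Then $(s_0,\sigma)$ are local coordinates in the $(\beta_0,\gamma_0)$ plane. At $(\beta_*,\gamma_*)$ we have $|\kappa|=\sqrt\Gamma/W_1\ne0$.

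We shall take $|\sigma|$ small, with
$$\kappa\sigma>0,\qquad s_0=s+\sigma a,\qquad 0<a<|\sigma|^3,\qquad \epsilon\ge\omega a^{-3}.\tag{7}$$
The first three conditions describe an open cusp in the $(\beta_0,\gamma_0)$ plane with tip $(\beta_*,\gamma_*)$.

### C. Horseshoe via grazing

On the orbits constructed below, the traits circle around $z_0$. A *lap* is the segment between two successive minima of $n$. Given $\lambda>0$, call a lap a *bloom* if $\max n\ge1-e^{-\lambda\epsilon}$ on it, and *barren* if $\max n\le e^{-\lambda\epsilon}$.

**Theorem 1.** *Let the horizon have finite mean and let $(y,\theta)$ be admissible. Fix $\alpha_0>0$, a replete game with $\beta_1,\gamma_1>0$, and an integer $\ell\ge2$. There are positive integers $M,L$ and an open set $\mathcal P$ of pairs $(\beta_0,\gamma_0)$, with $(\beta_*,\gamma_*)$ in its closure, such that the following holds.*

*For each pair in $\mathcal P$ there is $\lambda>0$ such that, for all sufficiently large $\epsilon$, system (2) has a compact invariant set of positive topological entropy in the open cube. For every sequence $(i_k)\in\{1,\dots,\ell\}^{\mathbb Z}$, this set contains an orbit whose successive laps are*
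$$\dots,\quad M\text{ blooms},\quad L+i_k\text{ barren laps},\quad M\text{ blooms},\quad L+i_{k+1}\text{ barren laps},\quad\dots$$

The proof rests on the area-preserving map
$$\mathcal T_K(x,h)=(x+h',h'),\qquad h'=h+1-K\sqrt{x_+},\qquad x_+=\max(x,0).\tag{8}$$

**Lemma 1** (Appendix A). *Let $K=\sqrt{8\Gamma}/W_1$ and let $\mathcal K\subset\mathbb R^2$ be compact. Assume (7), with $|\sigma|$ small. There are local coordinates $(x,h)$ on a transverse part of the plane $v=s$ in which one lap defines a smooth injective map $\mathcal F:\mathcal K\to\mathbb R^2$. As $\sigma\to0$, this map tends to $\mathcal T_K$, uniformly on $\mathcal K$ and in $a,\epsilon$. Laps starting with $x\ge1$ are blooms and laps starting with $x\le-1$ are barren, for some $\lambda>0$ independent of $\epsilon$.*

**Lemma 2** (Appendix B). *For every $K>0$ and $\ell\ge2$ there are positive integers $M,L$ and a compact set $\mathcal K$ with the following property. Let $\mathcal F:\mathcal K\to\mathbb R^2$ be continuous and sufficiently close to $\mathcal T_K$ in the uniform norm. For each $(i_k)\in\{1,\dots,\ell\}^{\mathbb Z}$, the map $\mathcal F$ has a full orbit in $\mathcal K$ consisting, for each $k$ in turn, of $M$ points with $x\ge1$ followed by $L+i_k$ points with $x\le-1$.*

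*Proof of Theorem 1.* Take $M,L,\mathcal K$ from Lemma 2 with $K=\sqrt{8\Gamma}/W_1$. Let $\mathcal P$ be the cusp in (7), truncated so that Lemma 1 provides the required closeness. This gives the stated orbits.

The points with a full $\mathcal F$-orbit in $\mathcal K$ form a compact invariant set. Two different words of length $k$ give orbits whose $x$-coordinates differ by at least $2$ at some time within $k(M+L+\ell)$ steps. The entropy of $\mathcal F$ on this set is therefore at least $(\ln\ell)/(M+L+\ell)$. Lap times are bounded, so the compact set swept out by these laps has positive entropy for the flow. ∎

### D. Comparison between finite and infinite horizons

Proposition 1, Theorem 1 and families (a) and (b) give the following classification.

**Theorem 2.** *With the infinite horizon, the model is never chaotic. With a horizon of finite mean, it is chaotic for some choice of payoffs, $y$, $\theta$ and $\epsilon$ if and only if $\Pr(N\ge3)>0$. In that case any $\theta\ne1$ may be prescribed. In a discounted game, $\theta=1$ may be prescribed as well.*

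## IV. An Application: Donation Game with Reward and Punishment

### A. Choice of incentives

Take a cost $c>0$ and benefits $b_1>b_0>c$. Following [1], when a cooperator meets a defector in state $i\in\{0,1\}$, an institution pays the former $\rho_i^+$ and fines the latter $\rho_i^-$. Then
$$\alpha_i=b_i-c,\qquad \beta_i=c-\rho_i^+,\qquad \gamma_i=c-\rho_i^-,\qquad \delta_i=\rho_i^--\rho_i^+ .$$
Assume $0\le\rho_1^\pm<c$, which includes having no incentives in the replete state.

Consider the discounted game with $\theta=1$ and $y=0$. Equation (5) corresponds to the incentives
$$\rho_0^\pm=c\mp(b_0-c)\frac{w(1-w)}{2-w}.\tag{9}$$
Both are positive for every $w$ if $b_0\le5c$, and for any given $b_0$ if $w$ is close to $1$.

### B. Results

**(i) Chaos occurs in arbitrarily long games.** Whenever the values (9) are positive, Theorem 1 gives an open set of positive incentives, accumulating at (9), for which a sufficiently fast resource behaves chaotically. For the values $b_0=2$, $b_1=2.2$, $c=1$ used in [1], and $w=0.9$, the accumulation point is $(\rho_0^+,\rho_0^-)=(101/110,\,119/110)$.

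**(ii) The opening move may evolve.** The selection gradient of $y$ is $g_0$. At $y=0$ it equals $-w_0\beta(n)+O(r)$. Here $\beta_*>0$ and $\beta_1>0$, while $r=O(a)$ on the chaotic set. After shrinking $\mathcal P$, the gradient is strictly negative throughout that set. Selection therefore holds $y$ at its boundary value $0$, and the chaotic set persists when all three traits $(y,p,q)$ evolve within their allowed ranges. The same argument applies to the fixed-length games of family (c), where again $\beta_*>0$.

**(iii) In discounted games, reward and punishment must differ.** By (3), an excess of punishment moves a population with $p>q$ towards smaller $\mathcal R$, and an excess of reward moves it towards larger $\mathcal R$. If the two are equal at every resource level, $\mathcal R$ is conserved and the proof of Proposition 1 excludes chaos.

**(iv) Small payoffs can replace a fast resource.** Dividing all payoffs and $\epsilon$ by a common factor only rescales time. Every example therefore has a counterpart with exactly the resource equation $\dot n=n(1-n)(p+q-1)$ of [1].

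## V. Discussion and Conclusions

In an infinite game, incentives can only change the speed and direction of motion along a fixed circle around tit-for-tat. In a game that ends, the opening rounds carry weight, and selection can move the population across these circles. Resource feedback can turn this extra freedom into chaos. For discounted games, the entropy is zero for all parameters at $w=1$ and positive for suitable parameters at every $0<w<1$.

The construction has limits. The parameter set is thin, the trait oscillations are small, and the blooms are brief. The incentives and the required resource speed depend on the horizon. By continuity, every finite pattern in Theorem 1 is shadowed from an open set of initial states, but we have not shown that typical orbits remain chaotic forever.

Two questions remain open. The first is whether the model has a chaotic attractor. The second is whether a fixed number of rounds allows chaos at exactly $\theta=1$, where condition (4) fails.

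## Appendix A: Reduction to the square-root map

All estimates refer to $\sigma\to0$ under (7). They are uniform in $a$, $\epsilon$ and the initial point in $\mathcal K$.

### 1. Rescaled equations

Measure time in units of $1/\omega$, put $\Lambda=\epsilon a/\omega\ge a^{-2}$, and define
$$U=\frac1\Lambda\ln\frac{n}{1-n},\qquad V=\frac{v-s}{a},\qquad G=\frac{[\mathsf J(z-z_0)]_1}{\omega a},\qquad I=U+G+2\sigma V .$$
The eigenvalues of $\mathsf J$ are nonreal, so $\mathsf J_{12}\neq0$. Thus $(V,G)$ are affine coordinates for $z$. Where they are bounded, $z-z_0=O(a)$ and
$$\omega\dot z=\mathsf J(z-z_0)+nX_1(z_0)+O(a^2+an).$$

Let $\chi=-[X_1(z_0)]_1/\omega>0$. Introduce the wall force and its potential,
$$\Phi(U)=\frac{\chi n}{a},\qquad \Psi(U)=\int_{-\infty}^U\Phi=\frac{\chi}{a\Lambda}\ln\frac1{1-n}.$$
Write $\mathcal O$ for any term of size $O(a(1+\Phi))$. By (6) and the identity $\mathsf J^2=-2\sigma\omega\mathsf J-\omega^2$,
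$$\dot V=G-\Phi+\mathcal O,\qquad \dot G=\sigma-V-2\sigma G+(2\sigma-\kappa)\Phi+\mathcal O .$$
Consequently,
$$\dot U=V,\qquad \dot V=I-U-2\sigma V-\Phi+\mathcal O,\qquad \dot I=\sigma-\kappa\Phi+\mathcal O.\tag{A1}$$

Define $Y$ and $\mathcal E$ by
$$\sigma Y=I+1,\qquad \sigma^2\mathcal E=\tfrac12V^2+\tfrac12U^2-IU+\sigma UV+\Psi(U).\tag{A2}$$
Differentiating along (A1) gives
$$\sigma^2\dot{\mathcal E}=-2\sigma^3\mathcal E-\sigma^2YU+2\sigma\Psi+(\kappa-\sigma)U\Phi+\mathcal O.\tag{A3}$$

On $V=0$, for bounded $(\mathcal E,Y)$, Eq. (A2) has a unique root $U\in[-3,-3/2]$, and this root is $-2+O(\sigma)$. On this part of the section we use the coordinates
$$x=\frac{\mathcal E+\pi Y+\pi^2/2-2}{4\pi^2},\qquad h=\frac{Y}{2\pi}.\tag{A4}$$
Start there at $t=0$, with $(x,h)\in\mathcal K$, and put $\mathcal E_*=4\pi^2x$.

### 2. A priori estimates

Let $B$ be a large constant, to be fixed in terms of $\mathcal K$. Let $t_1\le5\pi/2$ be the largest time up to which $|U|,|V|\le3$ and $|\mathcal E|,|Y|\le B$. We work on $[0,t_1]$, where the implied constants may depend on $B$.

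By (A2), $\Psi=O(1)$. Since $\Phi\ge\chi/(2a)$ for $U\ge0$, it follows that $U_+=O(a)$. For $U\le0$, the bound $\Phi\le(\chi/a)e^{\Lambda U}$ gives $|U|\Phi\le\chi a$ and $\Psi\le\chi a$. For $U>0$, monotonicity gives $\Psi\le\chi a+U\Phi$. Hence both $U\Phi$ and $\Psi$ are $\mathcal O$.

Since $a<|\sigma|^3$, Eqs. (A1) and (A3) become
$$\dot Y=1-\frac\kappa\sigma\Phi+O\big(\sigma^2(1+\Phi)\big),\qquad \dot{\mathcal E}=-YU+O\big(|\sigma|(1+\Phi)\big).$$
The first equation and $|Y|\le B$ imply $\int_0^{t_1}\Phi\,dt=O(\sigma)$. By (A1), $\ddot U+U+1$ then has $L^1$ norm $O(\sigma)$. Variation of constants gives
$$U=-1-\cos t+O(\sigma),\qquad V=\sin t+O(\sigma).\tag{A5}$$
It follows that
$$Y(t)=Y(0)+t-\frac\kappa\sigma\int_0^t\Phi\,dt'+o(1),\qquad \mathcal E(t)=\mathcal E(0)+\int_0^tY(1+\cos t')\,dt'+o(1).\tag{A6}$$

### 3. Impulse from the wall

Outside the layer $U\ge-a$, we have $\Phi\le(\chi/a)e^{-1/a}=o(\sigma)$. By (A5), the orbit can meet the layer only at times $\pi+o(1)$. At all such times, (A6) gives $\mathcal E=\mathcal E_*+o(1)$.

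For $|t-\pi|\le1/2$, Eqs. (A1) and (A5) give $\ddot U\le-1/2$. The times spent in the layer therefore form a single interval, possibly empty. Since $|U|=O(a)$ on it, its length is $O(\sqrt a)=o(\sigma)$.

In the layer, (A2) gives
$$|V|\le|\sigma|\big(\sqrt{2(\mathcal E_*)_+}+o(1)\big).$$
Equality holds, up to the $o(1)$ term, at entry and at exit, because $\Psi=O(a)$ there. The sign of $V$ is nonnegative at entry and nonpositive at exit. Integrating $\dot V=-\Phi(1+O(a))+O(1)$ through the layer, we obtain
$$\int_0^t\Phi\,dt'\le2|\sigma|\big(\sqrt{2(\mathcal E_*)_+}+o(1)\big),\tag{A7}$$
with equality in the same sense once a passage is complete.

Equations (A6) and (A7) bound $|Y|$ and $|\mathcal E|$ by a constant independent of $B$, plus $o(1)$. Choose $B$ larger than this constant. Together with (A5), this forces $t_1=5\pi/2$.

At the maximum of $U$ we have $t=\pi+o(1)$ and $V=0$, so
$$\sigma^2(\mathcal E_*+o(1))=U(1+O(\sigma))+\Psi(U).\tag{A8}$$
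If the orbit misses the layer, this implies $(\mathcal E_*)_+=o(1)$. Equality in (A7) then holds in that case too.

### 4. Return map

Near $t=0$ and $t=2\pi$ we have $\dot V=\cos t+O(\sigma)$. Hence the lap ends transversally at time $2\pi+O(\sigma)$, and $\mathcal F$ is smooth and injective. By (A6), (A7) and $\kappa\sigma>0$, the final values are
$$Y'=Y(0)+2\pi-2|\kappa|\sqrt{2(\mathcal E_*)_+}+o(1),\qquad \mathcal E'=\mathcal E_*+\pi Y'-\frac{\pi^2}{2}+2+o(1).$$
In the coordinates (A4) this is (8) up to $o(1)$, with $K=\lim2\sqrt2\,|\kappa|=\sqrt{8\Gamma}/W_1$.

If $x\le-1$, Eq. (A8) and $\Psi\ge0$ give $\max U\le-\sigma^2$. Thus $\max n\le e^{-\sigma^2\Lambda}$. If $x\ge1$, Eq. (A8) and $U_+=O(a)$ give $\max\Psi\ge\sigma^2$. Thus $\max n\ge1-e^{-\sigma^2a\Lambda/\chi}$. Since $\Lambda$ is proportional to $\epsilon$, Lemma 1 follows. ∎

## Appendix B: Construction of the horseshoe

Write $\mathcal T=\mathcal T_K$. Its orbits satisfy $h_j=x_j-x_{j-1}$ and
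$$x_{j+1}-2x_j+x_{j-1}=1-K\sqrt{(x_j)_+}.$$
Define the polynomial $\Omega^2=(h+\frac12)^2-2x$. Where it is positive, use the coordinates $\Omega>0$ and $\varphi=h+\frac12-\Omega$. Then
$$x=\varphi\,(\Omega+\varphi/2),\qquad\text{and}\qquad \mathcal T(\Omega,\varphi)=(\Omega,\varphi+1)\ \text{ if }x\le0.\tag{B1}$$
Along any orbit,
$$\Omega_{j+1}^2-\Omega_j^2=-K\sqrt{(x_j)_+}\,(x_{j+1}-x_{j-1}).\tag{B2}$$
We show that a fast passage through $x>0$ changes $\Omega$ by a large amount, with a sign determined by the entry phase $\varphi$.

### 1. Choice of the rectangle

For $0\le\varphi\le1$, let
$$Z(\varphi)=\varphi^{3/2}-3(1-\varphi)\sqrt\varphi+\sum_{j\ge0}\big(\sqrt{j+1+\varphi}-\sqrt{j+\varphi}\big)^3 .$$
Near $0$ we have $Z(\varphi)=Z(0)-6\sqrt\varphi+O(\varphi)$, whereas $Z$ is Lipschitz near $1$. We can therefore fix $\varphi_*\in(0,1/2)$ with $Z(\varphi_*)\ne Z(1-\varphi_*)$.

Let $\Xi$ solve $\ddot\Xi=-K\sqrt{\Xi_+}$, with $\Xi(t)=t$ for $t\le0$. By conservation of energy, it is positive on a bounded interval $(0,\tau)$ and equals $\tau-t$ afterwards. For a large integer $M$, put
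$$H=(M/\tau)^3,\qquad L=\lfloor2H\rfloor,\qquad Q=\{|\Omega-H|\le\ell+1,\ \ \varphi_*\le\varphi\le1-\varphi_*\}.$$
The estimates below hold as $M\to\infty$, uniformly for initial points $(\Omega,\varphi)\in Q$. The letters $c,C$ denote positive constants independent of $M$.

### 2. Passage through $x>0$

Put $\zeta=h_0^{-1/3}$, $\xi_j=\zeta^4x_j$ and $t_j=(j+x_0/h_0)\zeta$. On $Q$,
$$h_0=H+O(1),\qquad x_0/h_0=\varphi+o(1),\qquad \tau/\zeta=M+o(1).$$
For $0\le j<M$, set $m_j=\min(j+1,M-j)$. The distance $d_j=\min(t_j,\tau-t_j)$ is comparable to $\zeta m_j$, and concavity gives $\Xi(t_j)\ge cd_j$. The recurrence becomes
$$\xi_{j+1}-2\xi_j+\xi_{j-1}=\zeta^4-K\zeta^2\sqrt{(\xi_j)_+}.$$

The values $\Xi(t_j)$ satisfy this recurrence with error $O(\zeta^4d_j^{-3/2})$. If $d_j\ge2\zeta$, this follows from Taylor's formula and $\Xi^{(4)}=O(\Xi^{-3/2})$. If $d_j<2\zeta$, it follows because $\ddot\Xi$ is Hölder continuous with exponent $1/2$.

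Let $e_j=\xi_j-\Xi(t_j)$ and $D_j=\max_{0\le i\le j}|e_i-e_{i-1}|$. Then $e_{-1}=0$, $D_0=O(\zeta^{5/2})$ and $|e_j|\le CD_j/\zeta$. The inequality $|\sqrt{\xi_+}-\sqrt\Xi|\le|\xi-\Xi|/\sqrt\Xi$ yields
$$D_{j+1}\le\big(1+C\zeta d_j^{-1/2}\big)D_j+C\zeta^4d_j^{-3/2}.$$
Here $\sum\zeta d_j^{-1/2}=O(1)$ and $\sum\zeta^4d_j^{-3/2}=O(\zeta^{5/2})$. Hence $D_M=O(\zeta^{5/2})$, and $e_j=O(\zeta^{3/2})$ for $j\le M$.

Since $x_j=h_0\xi_j/\zeta$, we conclude that
$$x_j\ge cHm_j,\qquad |h_{j+1}|\le CH\qquad(0\le j<M).\tag{B3}$$
Moreover, for each fixed $j\ge-1$,
$$x_j/H=j+\varphi+o(1),\qquad x_{M-1-j}/H=j+1-\varphi+o(1).\tag{B4}$$

### 3. Change in $\Omega$

Sum (B2) over $0\le j<M$, using $3(uv^2-u^2v)=v^3-u^3-(v-u)^3$ with $u=\sqrt{x_j}$ and $v=\sqrt{x_{j+1}}$. This gives the exact identity
$$\Omega_M^2-\Omega^2=\frac K3\Big[\sum_{j=0}^{M-2}\big(\sqrt{x_{j+1}}-\sqrt{x_j}\big)^3+x_0^{3/2}+3x_{-1}\sqrt{x_0}-x_{M-1}^{3/2}-3x_M\sqrt{x_{M-1}}\Big].$$
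By (B3), the $j$th summand is $O(H^{3/2}m_j^{-3/2})$. Divide by $H^{3/2}$, split the sum at its middle, and apply dominated convergence to each half using (B4). The limit of the bracket is $Z(\varphi)-Z(1-\varphi)$, so
$$\Omega_M=H+\frac K6\sqrt H\,\big[Z(\varphi)-Z(1-\varphi)+o(1)\big].\tag{B5}$$

By (B4), $h_M=-H(1+o(1))$, and therefore $\varphi_M=-2H(1+o(1))$. Equation (B1) now gives
$$\varphi_M+2\Omega_M=2x_M/\varphi_M=\varphi+o(1).\tag{B6}$$

### 4. Stretching of paths

Call a path in $Q$ a *crossing* if it joins the sides $\varphi=\varphi_*$ and $\varphi=1-\varphi_*$. Fix a crossing and a symbol $i\in\{1,\dots,\ell\}$.

By (B5), the values of $\Omega_M-H$ at the two ends of the crossing have opposite signs and size at least $c\sqrt H$. By (B6), the same is true of the continuous function
$$\hat\varphi\equiv\varphi_M+L+i=\varphi+L+i-2\Omega_M+o(1).$$
Choose a subpath on which $\hat\varphi$ stays in $[\varphi_*/2,\,1-\varphi_*/2]$ and runs from one endpoint to the other. On this subpath, $|\Omega_M-H|\le\ell$, and
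$$-2\Omega_M+\varphi_*/2\ \le\ \varphi_M+j\ \le\ -\varphi_*/2\qquad(0\le j<L+i).$$
By (B1) and induction, $x_{M+j}\le-2$ for these $j$, and the point reached after $M+L+i$ steps is $(\Omega_M,\hat\varphi)$. By (B3), $x_j\ge2$ for $0\le j<M$. The image of the subpath thus passes through $Q$ with margin $1$ in $\Omega$, and overshoots both sides by $\varphi_*/2$.

Fix $M$ large enough for all these estimates. Let $\mathcal K$ be a closed disc whose interior contains $\mathcal T^jQ$ for $0\le j\le M+L+\ell$. If $\mathcal F$ is uniformly close to $\mathcal T$ on $\mathcal K$, the corresponding iterates of $\mathcal F$ are defined on $Q$ and are uniformly close to those of $\mathcal T$.

The margins above do not depend on the crossing. For every such $\mathcal F$ and every $i$, each crossing therefore has a subpath with two properties:

- its points have $x\ge1$ for $M$ steps and then $x\le-1$ for $L+i$ steps;
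- its image under $\mathcal F^{M+L+i}$ is again a crossing.

By induction, every finite word of symbols is realized by an orbit segment in $\mathcal K$. Apply this to the words $i_{-k},\dots,i_k$, and index each segment so that block $0$ starts at time $0$. By compactness, a diagonal subsequence converges to the required full orbit. ∎
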